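# A Short Proof of the Regret Bound for Meta-Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Hazan showed that a gradient perturbation controller learns an optimizer for $N$ episodes of $T$ convex quadratic losses with meta-regret $\tilde O(\sqrt{NT})$. The difficulty is that the disturbances in their control problem depend on the learner's own state, so they are not bounded in advance.

We prove this theorem, for the same algorithm and benchmark, from a single lemma about a scalar recursion. A discounted sum of past disturbance norms dominates every state in the analysis. It contracts inside an episode and grows by a bounded factor at a reset. The original proof rescales the losses and assumes that episodes are not too short. We use weaker forms of both conditions and show that neither can be dropped.

## 1 Introduction.

Tuning an optimizer is a nonconvex problem even when the objective is a convex quadratic. Chen and Hazan [3, 4] obtained global guarantees by treating the optimizer as the controller of a linear system whose disturbances are gradients. Standard regret bounds for online control assume bounded disturbances. Here a large state produces a large disturbance, which in turn enlarges the state. This note gives a short way to break that circle.

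### 1.1 The setting.

A learner faces $N$ episodes of $T$ steps, and episode $i$ starts from a prescribed point $a_i\in\mathbb R^d$. We number all $n=NT$ steps consecutively. At step $t$ the learner plays $x_t\in\mathbb R^d$, sees a convex quadratic $f_t$, and pays $f_t(x_t)$. The *meta-regret* is the total payment minus that of the best optimizer in a benchmark class.

### 1.2 Contributions.

We give a new proof of the main theorem of [3, Section 4].

> **Theorem 1 (Chen and Hazan, informal).** For convex quadratic losses, the gradient perturbation controller has meta-regret $\tilde O(\sqrt{NT})$ against disturbance-feedback optimizers.

The original proof uses seven lemmas and a regret theorem for online learning with memory. Bounding the state alone takes four inductions: for the first episode, for the steps just after a reset, for the remaining steps, and for the reset disturbances.

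We track one number instead, defined by $V_{t+1}=(1-\gamma/2)V_t+\|w_t\|$, where $w_t$ is the disturbance and $\gamma$ is the stability margin. Two one-step inequalities show that $V_t$ stays bounded. The regret bound then follows from the telescoping sum for gradient descent. The whole proof is in Section 4 and quotes no other result.

The proof in [3] uses two conditions that its theorem statement omits. It first rescales the losses to make the smoothness parameter small, and its state bound requires $T\ge 10L$, where $L$ is the controller's memory. We state weaker versions of both explicitly. Appendix B shows that if either is dropped, every algorithm can be forced to have linear meta-regret. We do not treat the separate bandit extension in [3, Section 5].

### 1.3 Related work.

**Meta-optimization.** The model, algorithm, benchmark and theorem are due to Chen and Hazan [3, 4]. So is the insight that stability absorbs each reset before the next one arrives. Chen, Dogariu, Lu and Hazan [5] extend the method to nonconvex problems. We know of no analysis of the theorem other than Chen and Hazan's.

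**Online nonstochastic control.** The gradient perturbation controller is due to Agarwal et al. [1]. Its analysis combines Zinkevich's bound [11] with the fact that slowly moving parameters make memory cheap [2]. We compare the actual state directly with the state of the current policy, as do Kumar, Dean and Kleinberg [10]; see also Hazan and Singh [6]. That part of our argument is standard. These control analyses assume the disturbance bound that we have to prove. Ito and Tsuchiya [9] allow unbounded noise, but in a stochastic model.

**Adaptive and impulsive control.** Dominating a feedback loop by an exponentially weighted signal is the idea behind dynamic normalization in robust adaptive control [8]. Balancing decay between jumps against growth at jumps is a dwell-time argument, as in Hespanha, Liberzon and Teel [7]. Our contribution is to apply these two ideas to the disturbance sequence.

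### 1.4 Organization.

Section 2 describes the dynamical system, Section 3 states the algorithm and theorem, and Section 4 gives the proof. The appendices discuss the hypotheses and are not used in the proof.

## 2 The dynamical system.

Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Fix a base learning rate $\eta\in(0,1]$ and a weight decay $\delta\in(0,\frac12]$, and let $H_t=\nabla^2 f_t$. The state $z_t=(x_t,x_t^-,p_t)\in\mathbb R^{3d}$ starts at $z_1=(a_1,a_1,0)$ and evolves by

$$
z_{t+1}=A_tz_t+Bu_t+w_t,\qquad
A_t=\begin{bmatrix}(1-\delta)I&0&-\eta I\\ I&0&0\\ H_t&-H_t&0\end{bmatrix},\qquad
B=\begin{bmatrix}I&0&0\\0&0&0\\0&0&0\end{bmatrix}.
$$

A step $t$ is *ordinary* if it is not a multiple of $T$. Its disturbance is

$$
w_t=(0,\,0,\,\nabla f_t(x_t^-)).
$$

After such a step, $x_{t+1}^-=x_t$ and $p_{t+1}=\nabla f_t(x_t)$.

**Assumption 1.** For all $t$ and $x$, $\|\nabla f_t(x)\|\le 2\beta\|x\|+b$.

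**Resets.** At a *reset* step $t=iT$, the disturbance is the vector that moves the state to the next starting point:

$$
w_t=(a_{i+1},a_{i+1},0)-A_tz_t-Bu_t.
$$

We set $a_{N+1}=0$, and $w_t=0$ for $t\le0$.

**Assumption 2.** For all $i$, $\|a_i\|\le R$.

**Cost functions.** The cost of a state $z=(x,x^-,p)$ is $c_t(z)=f_t(x)$.

**Stability.** For $0\le s<t\le n+1$ let $\Phi_{t,s}=A_{t-1}\cdots A_{s+1}$, where an empty product is $I$.

**Assumption 3 (sequential stability).** There are $\kappa\ge1$ and $\gamma\in(0,1)$ with $\|\Phi_{t,s}\|\le\kappa^2(1-\gamma)^{t-s-1}$ for all $s<t$.

## 3 Algorithm and main theorem.

A policy is a tuple of $3d\times3d$ matrices from the set

$$
\mathcal M=\{M=(M^1,\dots,M^L):\ \|M^l\|\le\kappa^3(1-\gamma)^l\}.
$$

At step $s$, policy $M$ feeds the system the total input

$$
v_s(M)=w_s+B\sum_{l=1}^LM^lw_{s-l}.
$$

If the learner uses $M_s$ at step $s$, unrolling the dynamics gives the first line below. The second line defines the state of a fixed policy, and the third defines its truncation.

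$$
\begin{aligned}
z_t&=\Phi_{t,0}z_1+\sum_{s=1}^{t-1}\Phi_{t,s}v_s(M_s),\\
z_t(M)&=\Phi_{t,0}z_1+\sum_{s=1}^{t-1}\Phi_{t,s}v_s(M),\\
y_t(M)&=\sum_{s=\max\{1,t-L\}}^{t-1}\Phi_{t,s}v_s(M).
\end{aligned}\tag{1}
$$

The surrogate cost $g_t(M)=c_t(y_t(M))$ is convex, because $y_t$ is affine.

**Algorithm 1 (the controller of [3]).** Start from any $M_1\in\mathcal M$. For $t=1,\dots,n$:

1. Play $x_t$, receive $f_t$, and pay $f_t(x_t)$.
2. Apply $u_t=\sum_{l=1}^LM_t^lw_{t-l}$, and compute $w_t$ and $z_{t+1}$.
3. Let $M_{t+1}$ be the Frobenius projection of $M_t-\eta_g\nabla g_t(M_t)$ onto $\mathcal M$.

**The benchmark class.** As in [3, Section 6.1], fixed policies are evaluated on the realized disturbances. With $x_t(M)$ the first block of $z_t(M)$,

$$
\mathrm{MetaRegret}=\sum_{t=1}^nf_t(x_t)-\min_{M\in\mathcal M}\sum_{t=1}^nf_t(x_t(M)).
$$

**Rescaling.** Also as in [3, Section 6.1], an arbitrary $\beta$ is handled by rescaling. Running *at scale* $\sigma\in(0,1]$ means that $A_t,w_t,c_t$ are built from $\sigma f_t$. The algorithm, the benchmark and Assumption 3 then refer to this system, while meta-regret is still measured with $f_t$. Appendix A shows that Assumption 3 may instead be imposed before rescaling.

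**Theorem 2.** *Run Algorithm 1 at scale $\sigma$ on convex quadratic losses, under Assumptions 1–3. Suppose that $L\ge\gamma^{-1}\ln n$ and*

$$
\sigma\beta\le\frac{\gamma^2}{16\kappa^5},\qquad T\ge1+\frac4\gamma\ln\frac{8\kappa^5}{\gamma}.\tag{2}
$$

*Let $W=4R+32\kappa^5b/\gamma^2$. Then for every $\eta_g>0$,*

$$
\mathrm{MetaRegret}\le\frac1{\sigma\gamma}\left(\frac{6d\kappa^6}{\eta_g}+2\eta_g\kappa^4W^4Ln+8\kappa^7W^2\right).
$$

*In particular, for any $\beta$, taking the largest admissible $\sigma$, $L=\Theta(\log NT)$ and $\eta_g=\Theta(1/\sqrt{NT})$ gives meta-regret $\tilde O(\sqrt{NT})$. The hidden factors are polynomial in $\gamma^{-1},\beta,\kappa,R,b,d$ and logarithmic in $NT$.*

With $\eta_g=(nL)^{-1/2}$ the bound is $O(\sqrt{NT\log NT})$.

Theorem 2 also covers the parameters used in the original proof. These are $L$ of order $\kappa^2\gamma^{-1}\log n$, $T\ge10L$, and $\sigma\beta\le\gamma(1-\gamma)^2/(10^3\kappa^5L^2)$. For $L\ge\kappa^2\gamma^{-1}\ln n$, they give $\sigma\beta\le\gamma^3/(10^3\kappa^5)$ and $T\ge\frac{10}\gamma\ln\frac{10\kappa^2}\gamma$, which imply (2).

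## 4 Proof of the main theorem.

The losses $\sigma f_t$ satisfy Assumption 1 with parameters $(\sigma\beta,b)$, and measuring regret with them multiplies it by $\sigma$. We may therefore take $\sigma=1$. Put

$$
\rho=1-\gamma,\qquad C=2\kappa^5/\gamma.
$$

Condition (2) and the definition of $W$ give

$$
2\beta C\le\frac\gamma4,\qquad \Big(1-\frac\gamma4\Big)^{T-1}\le\frac1{4C},\qquad W=4R+\frac{16Cb}\gamma.\tag{3}
$$

The argument applies to each realized sequence of losses, so the losses may be chosen adaptively.

### 4.1 Bounding the regret.

*Proof of Theorem 2.* By Lemma 3 below, $\|w_t\|\le W$, and all states in (1) lie in the ball of radius $CW$ about the origin. On this ball, $\|\nabla c_t\|\le2\beta CW+b\le\gamma W$.

By Cauchy–Schwarz, $v_s$ is $W\sqrt L$-Lipschitz with respect to $\|\cdot\|_F$, so $y_t$ is $\kappa^2W\sqrt L/\gamma$-Lipschitz. Hence $\|\nabla g_t\|_F\le G:=\kappa^2W^2\sqrt L$ on $\mathcal M$.

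Fix a comparator $M\in\mathcal M$. We pass from $c_t(z_t)$ to $c_t(z_t(M))$ through the values $c_t(z_t(M_t))$, $g_t(M_t)$ and $g_t(M)$.

*Movement.* Projection is nonexpansive, so $\|M_{t-k}-M_t\|_F\le k\eta_gG$. Subtracting the first two lines of (1) gives

$$
c_t(z_t)-c_t(z_t(M_t))\le\gamma W\sum_{k\ge1}\kappa^2\rho^{k-1}\cdot W\sqrt L\cdot k\eta_gG=\frac{\eta_gG^2}\gamma.\tag{4}
$$

*Truncation.* For $P\in\mathcal M$ and $r=\max\{1,t-L\}$, we have $z_t(P)-y_t(P)=\Phi_{t,r-1}z_r(P)$. Therefore

$$
|c_t(z_t(P))-g_t(P)|\le\gamma\kappa^2CW^2\rho^{\min\{t-1,L\}}.\tag{5}
$$

Since $\sum_{t=1}^n\rho^{\min\{t-1,L\}}\le1/\gamma+n\rho^L\le2/\gamma$, these bounds sum to at most $4\kappa^7W^2/\gamma$.

*Gradient descent.* By nonexpansiveness and the convexity of $g_t$,

$$
\|M_{t+1}-M\|_F^2\le\|M_t-M\|_F^2-2\eta_g\big(g_t(M_t)-g_t(M)\big)+\eta_g^2G^2.
$$

Every element of $\mathcal M$ has squared Frobenius norm at most $3d\kappa^6/\gamma$, so $\|M_1-M\|_F^2\le12d\kappa^6/\gamma$. Telescoping yields

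$$
\sum_{t=1}^n\big(g_t(M_t)-g_t(M)\big)\le\frac{6d\kappa^6}{\gamma\eta_g}+\frac{\eta_gG^2n}2.\tag{6}
$$

Sum (4) over $t$, sum (5) over $t$ once with $P=M_t$ and once with $P=M$, and add (6). This gives the stated bound. ∎

### 4.2 Bounding the disturbances and states.

**Lemma 3.** *Under Assumptions 1–3 and (3), let the learner use any policies $M_1,\dots,M_n\in\mathcal M$. Then for all $t\le n$ and $M\in\mathcal M$,*

$$
\|w_t\|\le W\qquad\text{and}\qquad\|z_t\|,\ \|z_t(M)\|,\ \|y_t(M)\|\le CW.
$$

*Proof.* Let $\theta=1-\gamma/2$ and define

$$
V_t=2R\,\theta^{t-1}+\sum_{k=1}^{t-1}\theta^{k-1}\|w_{t-k}\|,\qquad\text{so that}\qquad V_{t+1}=\theta V_t+\|w_t\|.
$$

*The potential dominates the states.* In each line of (1), the disturbance $w_{t-k}$ occurs at most $k$ times: at most once directly, and at most once in each later input. Each occurrence has a coefficient of norm at most $\kappa^5\rho^{k-1}$, since $\|\Phi_{t,t-k}\|\le\kappa^2\rho^{k-1}$ and

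$$
\|\Phi_{t,t-k+l}BM^l\|\le\kappa^2\rho^{k-l-1}\cdot\kappa^3\rho^l\qquad(1\le l<k,\ l\le L).
$$

The binomial theorem gives $\theta^k=(\rho+\gamma/2)^k\ge k\rho^{k-1}\gamma/2$. So the total coefficient of $w_{t-k}$ has norm at most $C\theta^{k-1}$. Also $\|\Phi_{t,0}z_1\|\le C\cdot2R\,\theta^{t-1}$. Thus

$$
\|z_t\|,\ \|z_t(M)\|,\ \|y_t(M)\|\le CV_t.
$$

The same estimate for $z_{t+1}$, with its term $w_t$ left out, gives $\|z_{t+1}-w_t\|\le C\theta V_t$. As $\|w_t\|\le V_{t+1}$, it remains to prove $V_t\le W$ for all $t\le n+1$.

*The potential stays bounded.* At an ordinary step, $x_t^-$ is a block of $z_t$, so $\|w_t\|\le2\beta CV_t+b\le\frac\gamma4V_t+b$. At a reset, $\|z_{t+1}\|\le2R$, so $\|w_t\|\le CV_t+2R$. With $q=1-\gamma/4$, we obtain

$$
V_{t+1}\le\begin{cases}qV_t+b&\text{at an ordinary step,}\\ 2CV_t+2R&\text{at a reset.}\end{cases}
$$

Suppose an episode starts with potential at most $W$, as the first one does. After $j\le T-1$ ordinary steps, the potential is at most $q^jW+(1-q^j)\,4b/\gamma\le W$. By (3), after the reset it is at most

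$$
2C\Big(\frac W{4C}+\frac{4b}\gamma\Big)+2R=W.
$$

Induction on the episodes finishes the proof. ∎

**Remark (comparators that restart exactly).** The reset disturbance returns the learner to $a_{i+1}$, but it need not return $x_t(M)$ there. The discussion in [3, Section 4.1] describes comparators that do restart, whereas the proof there uses $z_t(M)$, as we do.

To make every comparator restart, modify the system at reset steps: replace $A_t$ and $B$ by $0$, and put $w_t=(a_{i+1},a_{i+1},0)$. Assumption 3 is preserved, and now $V_{t+1}\le qV_t+b+2R$ at every step. Our proof therefore gives Theorem 2 for Algorithm 1 on this system too, with $W=4(b+2R)/\gamma$ and no condition on $T$.

## 5 Conclusion.

The feedback between states and disturbances in meta-optimization is controlled by one scalar recursion. The two conditions in (2) have clear roles in it. The first makes the recursion contract inside an episode, and the second gives it time to absorb a reset. Once the recursion is bounded, the usual analysis of online control applies.

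## Appendix A. Stability under rescaling.

Rescaling changes $A_t$. We check here that it preserves Assumption 3, up to a polynomial change of constants.

**Lemma 4.**

*(i) If $\|H_t\|\le\delta/16$ for all $t$, then Assumption 3 holds with constants $(3/\sqrt\delta,\ \delta/2)$.*

*(ii) If Assumption 3 holds with $(\kappa,\gamma)$ and $\kappa^2(1-\gamma)^T\le\frac12$, then $1/\delta\le\sqrt2\,\kappa^2/\gamma$.*

*Proof.* (i) For $z=(x,x^-,p)$ let $|z|=\|x\|+\frac\delta4\|x^-\|+2\|p\|$. Then $\frac\delta4\|z\|\le|z|\le\frac94\|z\|$, and

$$
|A_tz|\le\big(1-\tfrac{5\delta}8\big)\|x\|+\tfrac\delta8\|x^-\|+\|p\|\le\big(1-\tfrac\delta2\big)|z|.
$$

Iterating and converting back to the Euclidean norm proves the claim.

(ii) Let $e$ be a unit vector and $z=(e,e,0)$. Then $z=A_tz+\delta(e,0,0)$ for every $t$. Unrolling $T$ steps and taking norms gives $\sqrt2\le\sqrt2/2+\delta\kappa^2/\gamma$. ∎

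Now suppose the *unscaled* system satisfies Assumption 3 with $(\kappa,\gamma)$. Let $K=\kappa^2/\gamma$. In line with [3], take $L=\lceil5K\ln n\rceil$ and assume $T\ge10L$. Set $\kappa'=4\sqrt K$ and $\gamma'=1/(3K)$. By (ii),

$$
\kappa'\ge\max\{\kappa,3/\sqrt\delta\},\qquad\gamma'\le\min\{\gamma,\delta/2\}.
$$

Choose the largest $\sigma\le1$ with $\sigma\beta\le\gamma'^2/(16\kappa'^5)$. Assumption 1 forces $\|\nabla^2f_t\|\le2\beta$, so the scaled Hessians have norm at most $\delta/16$. By (i), the scaled system satisfies Assumption 3 with $(\kappa',\gamma')$. Moreover $L\ge(\ln n)/\gamma'$, and

$$
T\ge50K\ln(50K)\ge1+\frac4{\gamma'}\ln\frac{8\kappa'^5}{\gamma'}.
$$

Theorem 2 thus applies with $(\kappa',\gamma')$, and its bound remains polynomial in the original parameters. The set $\mathcal M$ can be kept unchanged, since the proof only needs it to be closed and convex with $\|M^l\|\le\kappa'^3(1-\gamma')^l$.

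## Appendix B. Neither condition can be dropped.

**Proposition 5.** *Let $d=1$, $\sigma=1$, $\delta=\frac12$, $\eta\in(0,1]$, $\kappa=5$, $\gamma=\frac14$, $R=b=1$ and $L\ge4$. In each case below, every online choice of controls has meta-regret $\Omega(NT)$, as $J\to\infty$, on some instance satisfying Assumptions 1–3:*

*(a) $\beta=1/64$, $N=1$ and $T=3J$;*

*(b) $\beta=0$, $N=J$ and $T=2$.*

For large $J$, case (a) violates only the first condition in (2). Case (b) violates only the second.

*Proof.* All Hessians below are at most $1/32=\delta/16$, so Assumption 3 follows from Lemma 4(i).

In each case we give a loss sequence ending with $f_n(x)=-x$, and pair it with the sequence that ends with $f_n(x)=x$ instead. The last loss affects no iterate up to time $n$, for the learner or for any comparator. So the learner's costs on the two sequences add up to $2\sum_{t<n}f_t(x_t)$. We show that the two regrets add up to $\Omega(n)$. For a randomized learner, use the same random bits on both sequences and take expectations.

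We specify policies by the top rows of their matrices, with all other entries zero, and write $\xi_t=x_t(M)$. All policies used below lie in $\mathcal M$.

*(a)* Start at $a_1=0$, put $x_0=0$, and let

$$
f_{3j+1}(x)=\frac{x^2}{64}+x,\qquad f_{3j+2}(x)=0,\qquad f_{3j+3}(x)=-x\qquad(0\le j<J).
$$

Let $S=\sum_{j=1}^{J-1}x_{3j}$. Since $x^2/64+x\ge-16$, the learner's two costs add up to at least $-2S-32J$.

For $t<n$, let $\omega_t$ be the third entry of $w_t$. Then $\omega_{3j+1}=x_{3j}/32+1$, $\omega_{3j+2}=0$ and $\omega_{3j+3}=-1$. A policy with top rows $(0,0,m_l)$ satisfies

$$
\xi_{t+1}=\tfrac12\xi_t-\eta H_{t-1}(\xi_{t-1}-\xi_{t-2})-\eta\omega_{t-1}+\sum_lm_l\omega_{t-l},
$$

where $\xi_1=0$ and quantities with nonpositive index vanish. The choice $(m_1,\dots,m_4)=(\eta,0,0,0)$ gives $\xi\equiv0$, which costs $0$ on the second sequence.

For the first sequence, take $(m_1,\dots,m_4)=(\eta+64,-32,0,-2\eta)$ and set $e_t=\xi_t-64\omega_{t-2}$. Then

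$$
e_{t+1}=\tfrac12e_t-\eta H_{t-1}(e_{t-1}-e_{t-2})-\eta\big[64H_{t-1}(\omega_{t-3}-\omega_{t-4})+2\omega_{t-4}\big].
$$

If $t\equiv2\pmod3$, the bracket vanishes. Otherwise $H_{t-1}=0$ and $|\omega_{t-4}|\le1$. Since $\frac52+\frac{10}{32}+2\le5$, induction gives $|e_t|\le5$.

Hence $\xi_{3j+3}\ge2x_{3j}+59$ and $|\xi_{3j+1}|\le5$. Each quadratic step costs this policy at most $6$, so its total cost is at most $-2S-53J$. The two regrets add up to at least $21J=7n$.

*(b)* Let $a_1=0$ and $a_i=-1$ for $2\le i\le N$. Take $f_{2j-1}=0$ and $f_{2j}(x)=-x$. With $S=\sum_{j=1}^{J-1}x_{2j}$, the learner's two costs add up to $-2S$.

Here $w_{2j-1}=0$, and for $1\le j<J$ we have $w_{2j}=(r_j,-1-x_{2j},0)$ for some number $r_j$. The third entry of every state is zero. Give $M^1$ the top row $(-\frac12,-m,0)$ and $M^3$ the top row $(0,\frac m4,0)$. Then $\xi_2=0$ and $\xi_{2j+1}=\frac12\xi_{2j}+r_j$, so

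$$
\xi_{2j+2}=\tfrac14\xi_{2j}+m(1+x_{2j})-\tfrac m4(1+x_{2j-2}),
$$

with the last term absent for $j=1$. By induction, $\xi_{2j+2}=m(1+x_{2j})$.

The policy with $m=2$ costs $-2S-2(J-1)$ on the first sequence, and the policy with $m=0$ costs $0$ on the second. The two regrets add up to at least $2(J-1)=n-2$. ∎
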